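\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{Determinantal sampling on point clouds:\\ how large can a spectral minibatch be?}
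\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The first $n$ eigenvectors of a graph Laplacian on $N$ random points of an $m$-dimensional manifold define a determinantal minibatch. Tran, Gupta and Ghosh bounded its mean squared error by $O(n^{-1-1/m})$ for $n$ up to about $N^{m/((m+1)(m+5))}$, assuming a lower bound on the diagonal of the kernel. We ask where this rate really ends, and find that it ends at $N^{m/(m+1)}$, up to logarithms. For $\eps$-graphs and $k$-nearest-neighbour graphs, we prove the diagonal bound and establish the rate up to $n\asymp(N/\log^4N)^{m/(m+1)}$. For $\eps$-graphs with continuous weights, we show that the randomness of the kernel creates an error floor of order $1/N$, on every closed manifold and for every smooth positive density. Our main tool is a Weyl law with sharp remainder for random geometric graphs. It holds in the same range of $n$ and needs no spectral gaps.
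\end{abstract}

\section{Introduction}
A minibatch replaces an average over a large data set $\X=\{x_1,\dots,x_N\}$,
\[\mathcal L_N(f):=\frac1N\sum_{i=1}^Nf(x_i),\]
by a weighted sum over $n\ll N$ of its points. Independent sampling gives a mean squared error of order $1/n$, and repulsive samplers can improve the exponent. When the sampler is built from the data, its guarantees are usually transferred from a continuum model, and the transfer works only if $n$ is very small. This leaves a basic question. At what batch size does the randomness of the data actually begin to harm the sampler?

\subsection{Spectral DPPs on point clouds: background}
\paragraph{The sampler.}
Let $\X$ be drawn from a manifold of dimension $m$, and let $K_n$ be the kernel of the projection onto the first $n$ eigenvectors of a graph Laplacian on $\X$. The determinantal point process (DPP) $\mathcal S_n$ with this kernel was studied in \cite{TAB,JK,TGG}. It gives the unbiased estimator $\sum_{x\in\mathcal S_n}f(x)/K_n(x,x)$ of $\mathcal L_N(f)$. We write $\MSE_n(f)$ for its variance given $\X$.

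\paragraph{Known guarantees.}
Tran, Gupta and Ghosh \cite[Theorems 2.9 and 2.10]{TGG} prove that $\MSE_n(f)\lesssim n^{-1-1/m}$ for Lipschitz $f$ and
\[n\lesssim (N/\log N)^{m/((m+1)(m+5))}.\]
They assume that $K_n(x,x)\gtrsim n$ on $\X$, and leave this bound open. Their later work \cite{GTG} reaches the faster rate $n^{-1-2/m}$ with different, localized kernels, combined with control variates or stratification. Our question concerns the eigenvector kernel itself.

\subsection{Our contributions: a threshold, an error floor, and a Weyl law}
\paragraph{The range of batch sizes.}
On a graph whose degrees are of order $D$, we prove that $K_n(x,x)\asymp n$ and
\[\MSE_n(f)\lesssim n^{-1-1/m}+\frac{\log^4N}{nD}\qquad\text{for all }n\le cN/D\]
(Theorem~\ref{thm:mse}). The best choice of $D$ gives the rate $n^{-1-1/m}$ up to $n\approx N^{m/(m+1)}$. For surfaces the exponent of $N$ rises from $2/21$ to $2/3$. As $m$ grows it tends to $1$, whereas the earlier exponent tends to $0$.

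\paragraph{An error floor.}
For $\eps$-graphs with continuous weights, the error cannot stay below $c/N$ over a range of batch sizes (Theorem~\ref{thm:floor}). Since $n^{-1-1/m}=1/N$ at $n=N^{m/(m+1)}$, the exponent above is sharp. The continuum sampler has no such floor, and neither do the samplers of \cite{GTG}.

\paragraph{Spectral geometry of random graphs.}
The variance bound of \cite{TGG} requires counting square roots of eigenvalues in windows of length one. Near the $n$th eigenvalue $\lambda_n$, this calls for relative accuracy $n^{-1/m}$. Comparisons with a differential operator \cite{GGHS,CG}, including the optimal homogenization estimates of \cite{AV}, carry a relative error $\eps\sqrt{\lambda_n}$, where $\eps$ is the edge length. They resolve such windows only for $n\lesssim\sqrt N$. Divol \cite{Div}, building on \cite{GLV}, compares with the population operator at the same bandwidth and obtains relative error $D^{-1/2}$ for eigenvalues with a relative gap. Even without the gap condition, that accuracy would stop at $n\approx N^{m/(m+2)}$. Theorem~\ref{thm:weyl} gives relative error $n^{-1/m}+D^{-1}\log^3N$ for all $n\le cN/D$ at once, and also controls the spectral projections.

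\subsection{Structure of the paper}
Section~\ref{sec:results} states the results and Section~\ref{sec:ideas} explains the arguments. Appendix~\ref{app:back} lists the facts we quote. Appendices~\ref{app:weyl}--\ref{app:floor} contain the proofs.

\section{Main results}\label{sec:results}
\subsection{Random geometric graphs}
Let $(\M,g)$ be a smooth, compact, connected submanifold of a Euclidean space, without boundary and of dimension $m\ge2$. The points of $\X$ are i.i.d.\ with law $\mu=\rho\vol_g$, where $\rho$ is smooth and positive, and $\mu_N$ is their empirical measure. As in \cite{TGG}, let $\eta\ge0$ be non-increasing, supported in $[0,1]$ and Lipschitz on $[0,1]$, with $\eta(1/2)>0$. Set
\[L_Nu(x):=\frac1{\eps^2}\int w_N(x,y)\big(u(x)-u(y)\big)\mu_N(\mathrm dy),\qquad w_N(x,y):=\eps^{-m}\eta\Big(\frac{|x-y|}{\eps(x,y)}\Big).\]

\paragraph{$\eps$-graphs.} Here $\eps(x,y):=\eps$.

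\paragraph{Symmetric $k$-NN graphs.} Here $\eps(x,y):=\max\{\eps_k(x),\eps_k(y)\}$, where $\eps_k(x)$ is the distance from $x$ to its $k$th nearest neighbour. The number $\eps$ is the radius of a ball of volume $k/N$ in $\R^m$.

\medskip
Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L_N$, and put $s_j:=\sqrt{\lambda_j}$. Let $\phi_1=1,\phi_2,\dots$ be any corresponding orthonormal basis of $L^2(\mu_N)$, and let $K_n(x,y):=\sum_{j\le n}\phi_j(x)\phi_j(y)$. We write $\ell:=\log N$ and $D:=N\eps^m$, and assume throughout that
\begin{equation}\label{eq:standing}
D\ge\ell^5,\qquad\eps\le\ell^{-3}.
\end{equation}

\begin{remark}[Convention on constants]
``With high probability'' means with probability at least $1-N^{-r}$ for $N\ge N_0$, where $r>0$ is arbitrary and fixed. Constants, including $N_0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $r$, $\M$, $\rho$ and $\eta$, unless indicated otherwise.
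\end{remark}

\subsection{A sharp Weyl law for geometric graphs}\label{sub:weyl}
We compare $L_N$ with a deterministic operator that keeps the dispersion relation of the graph. For $\eps$-graphs, put $(\tilde g,\tilde\rho,\bar\eta):=(g,\rho,\eta)$. For $k$-NN graphs, put $\tilde g:=\rho^{2/m}g$ and $\tilde\rho:=1$. In that case let $\bar\eta(t):=\one_{t\le2}\,\E\,\eta(t/\eps(x,y))$, computed for two points $x,y$ at distance $t$ that are added to a Poisson process of intensity $D$ in $\R^m$. In both cases $\mu=\tilde\rho\vol_{\tilde g}$. Define
\[b_0(|\xi|^2):=\int_{\R^m}\bar\eta(|z|)\big(1-\cos(z\cdot\xi)\big)\dd z.\]
The derivatives of $b_0$ are locally bounded, uniformly in $k$, and $b_0'(0)\asymp1$. Hence $b_0'\asymp1$ on a fixed interval $[0,2t_0]$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,t_0]$ and vanishes beyond $2t_0$. Let $b(0)=0$ and $b'=\chi b_0'+(1-\chi)b_0'(0)$, and set
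\[Hu:=u+\eps^{-2}b(-\eps^2\Delta_{\tilde g})(\tilde\rho u),\qquad
W_s(x):=\frac{\vol\{\xi\in\R^m:\tilde\rho(x)\,b(\eps^2|\xi|^2)\le\eps^2s^2\}}{(2\pi)^m\tilde\rho(x)}.\]
The operator $H$ is self-adjoint on $L^2(\mu)$. Let $1\le\omega_1^2\le\omega_2^2\le\cdots$ be its eigenvalues and $\psi_j$ its real orthonormal eigenfunctions.

\begin{theorem}\label{thm:weyl}
There is $c>0$ such that, for either graph and with high probability, the following hold for all $1\le s\le c/\eps$ and $1\le n\le c\eps^{-m}$:
\begin{align}
\#\{j:s_j\le s\}&=\int W_s\dd\mu+O\big(s^{m-1}+s^m\ell^3/D\big),\label{eq:count}\\
|s_n-\omega_n|&\lesssim1+n^{1/m}\ell^3/D,\label{eq:rigid}\\
\iint\Big|K_n(x,y)-\sum_{j\le n}\psi_j(x)\psi_j(y)\Big|^2\dd\mu_N\dd\mu_N&\lesssim n^{1-1/m}+n\ell^4/D.\label{eq:HS}
\end{align}
\end{theorem}

Thus the graph obeys Weyl's law with H\"ormander's remainder $O(s^{m-1})$ as long as $s\ell^3\le D$.

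\subsection{Application to minibatch sampling}\label{sub:mse}
\begin{theorem}\label{thm:mse}
There is $c>0$ such that, for either graph and with high probability, the following hold for all $1\le n\le c\eps^{-m}$.
\begin{enumerate}
\item[(i)] $K_n(x,x)\asymp n$ for every $x\in\X$.
\item[(ii)] For every Lipschitz $f:\M\to\R$,
\[\MSE_n(f)\lesssim\big(\|f\|_\infty^2+\Lip(f)^2\big)\Big(n^{-1-1/m}+\frac{\ell^4}{nD}\Big).\]
\end{enumerate}
\end{theorem}

Part (i) settles the question left open in \cite{TGG}: their exceptional probability $p_{N,\kappa}$ can be taken to be $N^{-r}$ for small $\kappa$. If $\eps^{m+1}\asymp\ell^4/N$, then $\ell^4/D\asymp\eps\lesssim n^{-1/m}$, and we obtain:

\begin{corollary}\label{cor}
Let $\eps=(\ell^4/N)^{1/(m+1)}$, or let $k=\lceil(N\ell^{4m})^{1/(m+1)}\rceil$. With high probability,
\[\MSE_n(f)\lesssim\big(\|f\|_\infty^2+\Lip(f)^2\big)\,n^{-1-1/m}\]
for every Lipschitz $f$ and every $n\le c\,(N/\log^4N)^{m/(m+1)}$.
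\end{corollary}

At the top of this range the error is $O(\ell^4/N)$. Up to logarithms, the minibatch then estimates $\int f\dd\mu$ as accurately as $\mathcal L_N(f)$ does. Smaller batches need much sparser graphs: $k\asymp\max\{n^{1/m}\ell^4,\ell^5\}$ neighbours suffice, while \cite{TGG} uses more than $\sqrt N$. The rate $n^{-1-1/m}$ itself cannot be improved in general (Remark~\ref{rem:torus}).

\subsection{The error floor}\label{sub:floor}
\begin{theorem}\label{thm:floor}
Consider the $\eps$-graph, with $\eta\in C^1[0,1]$ and $\eta(1)=0$. There is $c_0>0$ with the following property. For every Lipschitz $f$ without zeros there are $c_f,C_f>0$ such that
\[\E\Big[\max_{c_0n\le n'\le n}\MSE_{n'}(f)\Big]\ge\frac{c_f}N\qquad\text{whenever}\quad C_fN^{m/(m+2)}\le n\le c_0\eps^{-m}.\]
\end{theorem}

Suppose that $n/N^{m/(m+1)}\to\infty$. We always have $\MSE_{n'}(f)\le\|f\|_\infty^2$. So no bandwidth satisfying \eqref{eq:standing} and $n\le c_0\eps^{-m}$ makes the bound of Corollary~\ref{cor} hold up to $n$ with probability $1-N^{-2}$. We do not prove a floor for $k$-NN graphs or for discontinuous $\eta$, and we do not treat batches with $n\gg\eps^{-m}$, whose points would be closer together than the edge length.

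\section{Main ideas and key proof ingredients}\label{sec:ideas}
Cut $\M$ into cells of diameter about $\eps$. On smooth functions, the graph energy in each cell differs from its mean by a relative amount of about $D^{-1/2}$. Adding these errors gives the familiar relative error $D^{-1/2}$. To do better, we measure the perturbation in the norms
\begin{equation}\label{eq:norm}
\|a\|_{s,t}^2:=\big\langle a,(|H-s^2|+st)a\big\rangle,\qquad1\le t\le s,
\end{equation}
which single out frequencies within $t$ of $s$. By the local Weyl law, a function with such a narrow spectrum cannot concentrate on one cell. Distant cells are independent, so their errors cancel. Matrix concentration then bounds the perturbation by about $\sqrt{s/(tD)}$ in this norm, which is small once $t\gg s/D$. Hence $s_j$ is located to within about $1+s/D$, and $\phi_j$ lives essentially in a frequency window of that width. The use of matrix concentration to localize frequencies is due to Black, Drogin and Hern\'andez \cite{BDH}, for the weakly disordered Anderson model. Here the Hilbert space is random too, and most of it has no continuum counterpart. We remove that part by a Schur complement, at relative cost about $1/D$.

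The floor has a simple heuristic. At the distance $n^{-1/m}$ between sampled points, the density of $\X$ fluctuates by $\sqrt{n/N}$. The weights $1/K_n(x,x)$ inherit these fluctuations, and repulsion cannot average them at that scale. They add $n^{-1}\cdot n/N$ to the variance. To prove this, we move all the data along a vector field and integrate by parts in their positions. Stretching a region weakens its edges and so increases its share of the low modes. This response has a definite sign, so rough estimates suffice to detect it.

\appendix
\section{Background}\label{app:back}
From now on, the distance $d$, balls and $\nabla$ refer to $\tilde g$. We write $\|\cdot\|$ and $\|\cdot\|_N$ for the norms of $L^2(\mu)$ and $L^2(\mu_N)$, and similarly for inner products. Let $P_n$ be the projection with kernel $K_n$, and let $M_F$ be multiplication by $F$. Put
\[\Gamma_N(u)(x):=\frac1{2\eps^2}\int w_N(x,y)\big(u(x)-u(y)\big)^2\mu_N(\mathrm dy),\qquad\En_N(u):=\int\Gamma_N(u)\dd\mu_N=\langle u,L_Nu\rangle_N.\]

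\paragraph{Variances.}
Given $\X$, the linear statistic $\mathcal S_n(F):=\sum_{x\in\mathcal S_n}F(x)$ satisfies
\begin{equation}\label{eq:var}
\Var\mathcal S_n(F)=\frac12\iint\big(F(x)-F(y)\big)^2K_n(x,y)^2\dd\mu_N\dd\mu_N\le\int F(x)^2K_n(x,x)\dd\mu_N.
\end{equation}
Let $\mathcal R(n)$ be the largest number of $s_j$ in a closed unit interval inside $[0,\max\{1,s_n\}]$. Theorem 2.1 and Lemma B.2 of \cite{TGG} give
\begin{gather}
\Var\mathcal S_n(F)\le\Big(\|F\|_\infty^2+\frac{\pi^2}6\|\Gamma_N(F)\|_\infty\Big)\mathcal R(n),\label{eq:TGG}\\
|\En_N(Fu,v)-\En_N(u,Fv)|\le\|\Gamma_N(F)\|_\infty^{1/2}\big(\|u\|_N\En_N(v)^{1/2}+\|v\|_N\En_N(u)^{1/2}\big).\label{eq:comm}
\end{gather}

\paragraph{The local Weyl law.}
We use the standard pseudodifferential and functional calculus \cite{Zwo}, and the semiclassical form of H\"ormander's theorem \cite{Hor}. Let $A_h$ be a self-adjoint $h$-pseudodifferential operator of order two on $\M$. Suppose its principal symbol satisfies $p\asymp|\xi|^2$, and $|\partial_\xi p|\gtrsim1$ near $\{p=1\}$. Then the kernel of $\one(A_h\le1)$ with respect to Riemannian volume has diagonal
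\begin{equation}\label{eq:ivrii}
(2\pi h)^{-m}\vol\{\xi:p(x,\xi)\le1\}+O(h^{1-m}).
\end{equation}
The estimate is uniform in $x$, and over families with uniform symbol and nondegeneracy bounds. See \cite[Theorem 2.1.6(ii), Remark 2.1.7(i) and \S2.1.5]{Ivr}.

\paragraph{Matrix concentration.}
Let $Y_i$ be independent centred matrices with at most $N$ rows and columns. By \cite[Theorems 1.6 and 1.3]{Tro}, the following hold with high probability.
\begin{itemize}
\item (Bernstein) If $\|Y_i\|\le1$, then $\|\sum Y_i\|\lesssim\ell+(\ell\sum\E\|Y_i\|^2)^{1/2}$.
\item (Hoeffding) If the $Y_i$ are symmetric and $Y_i^2\le B_i$ with $B_i$ deterministic, then $\|\sum Y_i\|\lesssim(\ell\|\sum B_i\|)^{1/2}$.
\end{itemize}
Bernstein's inequality extends to sums over a Poisson process by binomial approximation.

\section{Proofs from Subsection \ref{sub:weyl}}\label{app:weyl}
Put $\delta:=\sqrt{\ell/D}+\eps$. By \eqref{eq:standing}, $\delta\ell\to0$. Let $\Omega:=H^{1/2}$ and $V_s:=\Span\{\psi_j:\omega_j\le s\}$. Let $V:=V_{c_1/\eps}$, where the small constant $c_1$ is fixed in Lemma~\ref{lm:H}.

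Let $U_\alpha$ be the Voronoi cells of a maximal $\eps/40$-separated set $\{z_\alpha\}$, and let $B_\alpha:=B(z_\alpha,4\eps)$. For a function or tensor $F$, define
\[[F]_\alpha^2:=\sum_{q=0}^m\eps^{2q}\int_{B_\alpha}|\nabla^qF|^2\dd\mu,\qquad\|F\|_*^2:=\eps^m\sum_\alpha\sup_{U_\alpha}|F|^2.\]
Clearly $\|F\|\lesssim\|F\|_*$, and Sobolev embedding gives
\begin{equation}\label{eq:sob}
\sup_{B_\alpha}|F|\lesssim\eps^{-m/2}[F]_\alpha.
\end{equation}

\subsection{The mean operator}
In this appendix we take $\X$ to be a Poisson process of intensity $N\mu$, with $\mu_N=N^{-1}\sum_{x\in\X}\delta_x$. This suffices, since conditioning on $|\X|=N$ multiplies failure probabilities by $O(\sqrt N)$.

For $k$-NN graphs, Chernoff's bound shows that with high probability every $\eps_k(x)$ lies in the interval with endpoints $(1\pm C\delta)\eps\rho(x)^{-1/m}$. We may therefore replace $\eps_k(x)$ by the nearest point of that interval. For both graphs, $w_N(x,y)$ then depends only on the points within $2\eps$ of $x$ or $y$, and
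\[w^-\le w_N\le w^+,\qquad w^\pm(x,y):=\eps^{-m}\eta\big((1\mp C\delta)\,d(x,y)/\eps\big).\]
In particular $w_N=0$ for $d>2\eps$, and $w_N\asymp\eps^{-m}$ for $d\le\eps/4$. Rescaling in polar coordinates shows that $\int(w^+-w^-)(x,y)\mu(\mathrm dy)\lesssim\delta$.

Let $\bar w(x,y)$ be the mean of $w_N(x,y)$ when $x$ and $y$ are added to $\X$. Define $\bar L,\bar\Gamma,\bar\En$ as we did $L_N,\Gamma_N,\En_N$, with $(\bar w,\mu)$ in place of $(w_N,\mu_N)$.

\begin{lemma}\label{lm:mean}
The function $\bar\eta$ is non-increasing, and for $t=d(x,y)/\eps\le2$,
\[\bar\eta\big((1+C\eps)t\big)-C\eps\le\eps^m\bar w(x,y)\le\bar\eta\big((1-C\eps)t\big)+C\eps.\]
\end{lemma}
\begin{proof}
For $\eps$-graphs, use $|x-y|=(1+O(\eps))d(x,y)$. For $k$-NN graphs, adding points can only decrease a weight. By scaling, increasing $t$ in the definition of $\bar\eta$ amounts to increasing the intensity. So $\bar\eta$ is non-increasing. The modification of $\eps_k$ and the cutoff at $t=2$ matter only on events of probability $O(\eps)$.

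In normal coordinates on $B(x,5\eps)$, the measure $\mu$ is Lebesgue measure and $\rho(x)^{1/m}|y-z|$ is the coordinate distance, both up to factors $1+O(\eps)$. Write $\eta$ as a Lipschitz function plus a multiple of $\one_{[0,1]}$. For the Lipschitz part, the distortion of distances costs $O(\eps)$, and $\X$ can be coupled between homogeneous processes of intensities $(1\pm C\eps)N$. For the indicator part, $x$ and $y$ are joined exactly when one of the two balls of radius $|x-y|$ about them contains fewer than $k$ other points. This event is decreasing in the three independent Poisson counts of the regions cut out by the two balls. Their means lie between the flat values for the separations $(1\pm C\eps)t$.
\end{proof}

\begin{lemma}\label{lm:H}
If $c_1$ is small, the following hold uniformly in $\eps$ and $k$, for each fixed integer $q\ge0$.
\begin{enumerate}
\item[(i)] $\|u\|_{H^q(\M)}\asymp\|\Omega^qu\|$. Hence $\sum_\alpha[a]_\alpha^2\lesssim\|a\|^2$ and $\sum_\alpha[\nabla a]_\alpha^2\lesssim\|\Omega a\|^2$ for $a\in V$.
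\item[(ii)] For $1\le s\le1/\eps$, we have $\sum_{\omega_j\le s}\psi_j(x)^2=W_s(x)+O(s^{m-1})$. Moreover $W_s\asymp s^m$, $|\nabla W_s|\lesssim s^m$ and $\partial_sW_s\asymp s^{m-1}$.
\item[(iii)] If $a\in V$ has $\Omega$-spectrum in $[p,p+1)$, where $p\ge1$, then $\|\nabla^qa\|_\infty\lesssim p^{q+(m-1)/2}\|a\|$.
\item[(iv)] $\|(\bar L-H)a\|_*\lesssim\|\Omega a\|$ for $a\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $b$ is affine at infinity and $b'\asymp1$. So the functions $t\mapsto\sigma^{-2}b(\sigma^2t)$, $0<\sigma\le1$, form a bounded set of symbols of order one, each comparable to $t$. For $\eps\le h\le1$, it follows that $h^2H$ is an $h$-pseudodifferential operator of order two with uniform symbol bounds. Its principal symbol is $\tilde\rho\,\sigma^{-2}b(\sigma^2|\xi|^2)$, where $\sigma=\eps/h$.

Taking $h=1$, elliptic regularity and interpolation give (i). Taking $h=1/s$ and applying \eqref{eq:ivrii} to $\tilde\rho^{1/2}h^2H\tilde\rho^{-1/2}$ gives the asymptotics in (ii). The bounds on $W_s$ follow from $b'\asymp1$. For $q=0$, (iii) follows from (ii) and Cauchy--Schwarz. For $q\ge1$, write $a=\chi(H/p^2)a$ with a fixed $\chi\in C_c^\infty$. The operator $p^{-q}\nabla^q\chi(H/p^2)$ has kernel $O(p^m(1+p\,d(x,y))^{-m-1})$, so it is uniformly bounded on $L^\infty$.

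For (iv), work in a chart, with $a$ cut off outside it, and let $x\in U_\alpha$ lie in a fixed compact subset where the cutoff equals one nearby. Freeze the metric and density at $x$. By Lemma~\ref{lm:mean} and the monotonicity of $\bar\eta$, this changes the measure $\bar w(x,y)\mu(\mathrm dy)$ by $O(\eps)$ in total variation. Since $|a(x)-a(y)|\lesssim\eps\sup_{B_\alpha}|\nabla a|$,
\[\bar La(x)=\frac{\tilde\rho(x)}{\eps^2}\int\bar\eta(|z|_x)\big(a(x)-a(x+\eps z)\big)\sqrt{\det\tilde g(x)}\dd z+O\Big(\sup_{B_\alpha}|\nabla a|\Big).\]
The main term is the operator with symbol $\tilde\rho\,\eps^{-2}b_0(\eps^2|\xi|_x^2)$. Apply the functional calculus with $h=\eps$ to a cutoff that equals one on $[0,c_1^2]$. It shows that the Fourier transform of $a$ is $O(|\xi|^{-\infty})\|a\|$ for $|\xi|\ge Cc_1/\eps$. For small $c_1$ we may thus replace $b_0$ by $b$, with uniform error $O(\|a\|)$. The resulting operator has the same principal symbol as $H$. So it differs from $H$ by an operator $Y$ of order one, with uniform bounds. By \eqref{eq:sob} and (i), $\|Ya\|_*\lesssim\sum_{q\le m}\eps^q\|a\|_{H^{q+1}}\lesssim\|\Omega a\|$. The term $\sup_{B_\alpha}|\nabla a|$ is bounded in the same way.
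\end{proof}

\subsection{Concentration of the graph energy}
Define quadratic forms on $V$ by
\[X_\alpha(a):=\int_{U_\alpha}\Gamma_N(a)\dd\mu_N-\int_{U_\alpha}\bar\Gamma(a)\dd\mu,\qquad X'_\alpha(a):=\int_{U_\alpha}a^2\dd(\mu_N-\mu).\]

\begin{lemma}\label{lm:local}
Fix $c'>0$. With high probability, $\mu_N(U_\alpha)\asymp\eps^m$ for all $\alpha$, and every ball of radius $t\in[c'\eps,1]$ has $\mu_N$-measure $\asymp t^m$. Moreover, for all $a,a'\in V$ and all $\alpha$,
\begin{gather}
|X_\alpha(a)|\lesssim\delta[\nabla a]_\alpha^2,\qquad|X'_\alpha(a)|\lesssim\delta[a]_\alpha^2,\label{eq:cell}\\
|\langle a,a'\rangle_N-\langle a,a'\rangle|\lesssim\delta\|a\|\|a'\|,\qquad|\En_N(a,a')-\langle Ha,a'\rangle|\lesssim\|\Omega a\|\big(\delta\|\Omega a'\|+\|a'\|\big),\label{eq:gram}\\
\|(L_N-H)a\|_N\lesssim\delta\eps^{-1}\|\Omega a\|.\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
Let $Z$ be a deterministic matrix-valued function of size at most $N$, with $\|Z\|\le1$, supported in a ball of radius $4\eps$. Bernstein's inequality gives, with high probability,
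\begin{equation}\label{eq:bern}
\Big\|\int Z\dd(\mu_N-\mu)\Big\|\lesssim\sqrt{D\ell}/N\le\delta\eps^m.
\end{equation}
Applied to the indicators of the cells, and of a finer partition, this gives the volume bounds.

The seminorms $[a]_\alpha$ and $[\nabla a]_\alpha$ are Hilbertian, and $\dim V\le N$. So linear and quadratic forms that they dominate can be used as $Z$. By the Mecke formula and a union bound, \eqref{eq:bern} also holds for functions $Z$ indexed by a point $x\in\X$, simultaneously for all such $x$. For $x\in\X\cap U_\alpha$ we first get $\int|w_N-\bar w|\dd\mu_N\le\int(w^+-w^-)\dd\mu_N\lesssim\delta$. Using \eqref{eq:sob}, we then get
\[|(L_N-\bar L)a(x)|\lesssim\delta\eps^{-1-m/2}[\nabla a]_\alpha,\qquad|\Gamma_N(a)(x)-\bar\Gamma(a)(x)|\lesssim\delta\eps^{-m}[\nabla a]_\alpha^2.\]
Applying \eqref{eq:bern} also to $\one_{U_\alpha}\bar\Gamma(a)$ and $\one_{U_\alpha}a^2$ yields \eqref{eq:cell}. To obtain \eqref{eq:gram} and \eqref{eq:res}, sum over $\alpha$ and use Lemma~\ref{lm:H}(i),(iv), together with $\|\cdot\|_N\lesssim\|\cdot\|_*$ and $\delta\ge\eps$.
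\end{proof}

By \eqref{eq:gram}, restriction to $\X$ identifies $V$ with a subspace of $L^2(\mu_N)$. The next estimate is the key step. Put $\gamma(s):=\delta^2\ell^2s$, and recall the norms \eqref{eq:norm}.

\begin{proposition}\label{prop:key}
With high probability, for all $1\le t\le s\le1/\eps$ and all $a\in V$,
\[|\En_N(a)-\bar\En(a)|+s^2\big|\|a\|_N^2-\|a\|^2\big|\lesssim\sqrt{\gamma(s)/t}\;\|a\|_{s,t}^2.\]
\end{proposition}
\begin{proof}
Rounding $s$ and $t$ changes the norm by a bounded factor. By a union bound, we may therefore fix integers $s,t$. Regard quadratic forms on $V$ as matrices with respect to $\|\cdot\|_{s,t}$, and let $Q_\alpha(a):=[\nabla a]_\alpha^2+s^2[a]_\alpha^2$. Since
\begin{equation}\label{eq:st}
\|\Omega a\|^2+s^2\|a\|^2\le2(s/t)\|a\|_{s,t}^2,
\end{equation}
Lemma~\ref{lm:H}(i) gives $\|\sum_\alpha Q_\alpha\|\lesssim s/t$.

A single cell obeys a much better bound. Write $a=\sum_pa_p$, where $a_p$ has $\Omega$-spectrum in $[p,p+1)$. By Lemma~\ref{lm:H}(iii) and Cauchy--Schwarz,
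\[Q_\alpha(a)\lesssim\eps^m\Big(\sum_{p\le1/\eps}(p+s)p^{\frac{m-1}2}\|a_p\|\Big)^2\lesssim\eps^m\sum_{p\le1/\eps}\frac{(p+s)^2p^{m-1}}{|p^2-s^2|+st}\;\|a\|_{s,t}^2.\]
The terms with $p\le2s$ add up to $O(s^m\ell)$, and the others to $O(\eps^{-m})$. Thus $\|Q_\alpha\|\lesssim\ell$.

Let $Y_\alpha$ denote either $X_\alpha$ or $s^2X'_\alpha$. By the Mecke formula, $\E Y_\alpha=0$. Each $Y_\alpha$ depends only on $\X\cap B(z_\alpha,5\eps)$, so the cells split into $O(1)$ families of independent matrices. Let $G_\alpha$ be the event $\pm Y_\alpha\le C\delta Q_\alpha$. By \eqref{eq:cell}, it fails with probability at most $N^{-r-10}$ if $C$ is large. Since always $\pm Y_\alpha\le C(1+|\X|)^2Q_\alpha$, Cauchy--Schwarz gives $\pm\E[Y_\alpha\one_{G_\alpha}]\le N^{-1}Q_\alpha$. The sum of these means is negligible.

The centred matrices $\tilde Y_\alpha:=Y_\alpha\one_{G_\alpha}-\E[Y_\alpha\one_{G_\alpha}]$ have the form $Q_\alpha^{1/2}T_\alpha Q_\alpha^{1/2}$ with $\|T_\alpha\|\lesssim\delta$. Hence $\tilde Y_\alpha^2\le C\delta^2\ell\,Q_\alpha$. Hoeffding's inequality on each family gives $\|\sum_\alpha Y_\alpha\|\lesssim\delta\ell\sqrt{s/t}$ with high probability.
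\end{proof}

From now on we work on the events of Lemma~\ref{lm:local} and Proposition~\ref{prop:key}. The following interpolation argument is in the spirit of \cite{BIK}.

\begin{lemma}\label{lm:approx}
For $u\in L^2(\mu_N)$ and $1\le s\le c_1/\eps$, there is $a\in V_s$ with
\[\|a\|\lesssim\|u\|_N,\qquad\|\Omega a\|+s\|u-a\|_N\lesssim\En_N(u)^{1/2}+\|u\|_N.\]
In particular, if $s$ exceeds a constant and $v\perp V_s$ in $L^2(\mu_N)$, then $\En_N(v)\gtrsim s^2\|v\|_N^2$.
\end{lemma}
\begin{proof}
Let $u_\alpha$ be the $\mu_N$-mean of $u$ on $U_\alpha$. Take a partition of unity $\chi_\alpha$ subordinate to the balls $B(z_\alpha,\eps/20)$, with $|\nabla\chi_\alpha|\lesssim1/\eps$, and put $\tilde u:=\sum u_\alpha\chi_\alpha$. If $\chi_{\alpha'}$ does not vanish on $U_\alpha$, then $w_N\gtrsim\eps^{-m}$ on $U_\alpha\times U_{\alpha'}$. Jensen's inequality then gives $\int_{U_\alpha}|u-u_{\alpha'}|^2\dd\mu_N\lesssim\eps^2\int_{U_\alpha}\Gamma_N(u)\dd\mu_N$. Consequently
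\[\|\tilde u\|\lesssim\|u\|_N,\qquad\|u-\tilde u\|_N+\eps\|\nabla\tilde u\|_*\lesssim\eps\,\En_N(u)^{1/2}.\]
Let $a$ be the $L^2(\mu)$-projection of $\tilde u$ onto $V_s$. By Lemma~\ref{lm:H}(i), each of $\|\Omega a\|$, $\|\nabla a\|_*$ and $s\|\tilde u-a\|$ is $O(\|\tilde u\|_{H^1})$. To conclude, apply $\|F\|_N\lesssim\|F\|+\eps\|\nabla F\|_*$ to $F=\tilde u-a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weyl}}
\paragraph{Elimination of high frequencies.}
Let $s_0\le s\le c_2/\eps$, with $s_0$ large and $c_2$ small. Consider the form $\mathfrak q(u):=\En_N(u)-s^2\|u\|_N^2$, and write $u=a+v$ with $a\in V$ and $v\perp V$. Lemma~\ref{lm:approx} gives $\mathfrak q(v)\gtrsim\eps^{-2}\|v\|_N^2$. Since $Ha\in V$, we have $\mathfrak q(a,v)=\langle(L_N-H)a,v\rangle_N$. By \eqref{eq:res}, the minimizer $v(a)$ of $v\mapsto\mathfrak q(a+v)$ satisfies
\[\|v(a)\|_N\lesssim\eps\delta\|\Omega a\|\lesssim\delta\|a\|,\qquad\mathfrak q(a+v(a))=\mathfrak q(a)+O(\delta^2\|\Omega a\|^2).\]
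Write this minimum as $\langle a,(H-s^2+Z_s)a\rangle$, with $Z_s$ symmetric on $V$. By Lemma~\ref{lm:H}(iv), $|\bar\En(a)-\langle a,Ha\rangle|\lesssim\|\Omega a\|\|a\|$. Combining these bounds with Proposition~\ref{prop:key} and \eqref{eq:st}, we get for $1\le t\le s$
\begin{equation}\label{eq:theta}
|\langle a',Z_sa\rangle|\le\theta\,\|a'\|_{s,t}\|a\|_{s,t},\qquad\theta:=C\Big(\sqrt{\frac{\gamma(s)}t}+\frac{\gamma(s)}t+\frac1t\Big).
\end{equation}
Put $\tau(s):=C_0(1+\gamma(s))$, with $C_0$ so large that $\theta\le1/4$ for $t\ge\tau(s)$. By \eqref{eq:standing}, $\tau(s)\lesssim1+s\ell^3/D$. Also $\tau(s)\le s/2$ if $s_0$ and $N$ are large.

\paragraph{Eigenvalues.}
Since $\mathfrak q$ is positive definite on $V^\perp$, the number $\#\{s_j\le s\}$ equals the number of nonpositive eigenvalues of $H-s^2+Z_s$. Take $t=\tau(s)$ in \eqref{eq:theta}. The form of this operator is then nonpositive on the spectral subspace $\{H\le s^2-st\}$, and positive on $\{H>s^2+st\}$. Hence
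\[\#\{\omega_j\le s-\tau(s)\}\le\#\{s_j\le s\}\le\#\{\omega_j\le s+\tau(s)\}.\]
With Lemma~\ref{lm:H}(ii), this proves \eqref{eq:count} and \eqref{eq:rigid}. The cases $s<s_0$ and $s_n\le s_0$ follow by monotonicity.

\paragraph{Eigenvectors.}
Let $\phi=a+v$ be a unit eigenvector with eigenvalue $s^2$. Then $v=v(a)$, $(H-s^2)a=-Z_sa$ and $\|a\|\lesssim1$. For $\tau(s)\le t\le s$, put
\[a':=\operatorname{sgn}(H-s^2)\,\one(|H-s^2|\ge st)\,a.\]
Testing the equation against $a'$ gives
\[\tfrac12\|a'\|_{s,t}^2\le\langle a',(H-s^2)a\rangle\le\theta\|a'\|_{s,t}\big(\|a'\|_{s,t}^2+2st\|a\|^2\big)^{1/2}.\]
Since $\theta\le1/4$, we obtain $st\|a'\|^2\le\|a'\|_{s,t}^2\lesssim\theta^2st$. Now $|\omega_j-s|\ge t$ implies $|\omega_j^2-s^2|\ge st$, and $\|v\|_N^2\lesssim\delta^2\le\gamma(s)/t$. Therefore, in $L^2(\mu_N)$,
\begin{equation}\label{eq:tail}
\dist\big(\phi,\Span\{\psi_j:|\omega_j-s|<t\}\big)^2\lesssim\gamma(s)/t+t^{-2}.
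\end{equation}

\paragraph{Projections.}
Let $\sigma:=\omega_n\asymp n^{1/m}$, and let $\Pi$ be the orthogonal projection of $L^2(\mu_N)$ onto $\Span\{\psi_1,\dots,\psi_n\}$. For $j\le n$, put $t_j:=\min\{s_j,\sigma-s_j\}$. By \eqref{eq:count} and \eqref{eq:rigid}, for $t\ge\tau(\sigma)$ at most $O(\sigma^{m-1}t)$ indices $j\le n$ have $t_j\le t$. If $t_j>\max\{s_0,\tau(\sigma)\}$, then \eqref{eq:tail} with $t=t_j$ bounds $\|(1-\Pi)\phi_j\|_N^2$. Summing over dyadic values of $t_j$,
\[\|P_n-\Pi\|_{\rm HS}^2=2\sum_{j\le n}\|(1-\Pi)\phi_j\|_N^2\lesssim\sigma^{m-1}\big(1+\ell\,\gamma(\sigma)\big)\lesssim n^{1-1/m}+n\ell^4/D.\]
The last step uses $\sigma\eps^2\ell^3\lesssim1$. Finally, by \eqref{eq:gram}, the operator with kernel $\sum_{j\le n}\psi_j(x)\psi_j(y)$ differs from $\Pi$ by $O(\delta\sqrt n)$ in Hilbert--Schmidt norm. This proves \eqref{eq:HS}.\qed

\section{Proofs from Subsection \ref{sub:mse}}\label{app:mse}
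\subsection{Proof of Theorem \ref{thm:mse}(i)}
We use Nash's method \cite{Nash} for the upper bound, and a discrete form of the finite propagation argument \cite{Sik} for the lower bound. Related heat kernel bounds for normalized Laplacians appear in \cite{GTG}.

Fix $x\in\X$. Let $w_x:=w_N(x,\cdot)$ and $\deg(x):=\int w_x\dd\mu_N\asymp1$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
\langle w_x,\phi_j\rangle_N=\big(\deg(x)-\eps^2\lambda_j\big)\phi_j(x).
\end{equation}
So $K_n(x,x)\asymp\|P_nw_x\|_N^2$ for $n\le c\eps^{-m}$, if $c$ is small. Put $\Theta(s):=\|\one(L_N\le s^2)w_x\|_N^2$. We show that
\begin{equation}\label{eq:Theta}
\Theta(s)\lesssim s^m\quad(s\ge1),\qquad\Theta(s)\gtrsim s^m\quad(1\le s\le1/\eps).
\end{equation}
This suffices. For large $n$ we have $s_n\asymp n^{1/m}$ and $\Theta(s_n/2)\le\|P_nw_x\|_N^2\le\Theta(s_n)$. For bounded $n$ we use that $K_n(x,x)\ge1$ is nondecreasing in $n$.

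\paragraph{Upper bound.}
In Lemma~\ref{lm:approx}, $\|a\|_\infty\lesssim s^{m/2}\|u\|_N$ by Lemma~\ref{lm:H}(ii). Writing $\|u\|_N^2=\langle u,u-a\rangle_N+\langle u,a\rangle_N$, we obtain
\[\|u\|_N^2\lesssim s^{-2}\En_N(u)+s^m\|u\|_{L^1(\mu_N)}^2,\qquad s_0\le s\le c_1/\eps.\]
Let $u=e^{-tL_N}w_x$ and $\Xi(t):=\|u\|_N^2$. Then $\|u\|_{L^1}=\deg(x)$ and $\En_N(u)\le\Xi(t/2)/t$. Take $s=A/\sqrt t$ with $A$ a large constant. This gives
\[\Xi(t)\le CA^{-2}\,\Xi(t/2)+CA^mt^{-m/2},\qquad(A\eps/c_1)^2\le t\le1.\]
For smaller $t$ we have $\Xi(t)\le\Xi(0)\lesssim\eps^{-m}$. Hence $\sup_{0<t\le1}t^{m/2}\Xi(t)\lesssim1$, and $\Theta(s)\le e^2\,\Xi(s^{-2})\lesssim s^m$.

\paragraph{Lower bound.}
The spectrum of $L_N$ lies in $[0,\Lambda]$ for some $\Lambda\asymp\eps^{-2}$. For $h=j\eps$ with $j\ge1$ an integer, define
\[\pi_h(\Lambda\sin^2\varphi):=\Big(\frac{\sin j\varphi}{j\sin\varphi}\Big)^{2m},\qquad\kappa_{x,h}:=\pi_h(L_N)w_x.\]
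Then $\pi_h$ is a polynomial of degree $m(j-1)$. On $[0,\Lambda]$ it satisfies
\[0\le\pi_h\le1,\qquad1-\pi_h(\lambda)\lesssim h^2\lambda,\qquad\pi_h(\lambda)\lesssim(h^2\lambda)^{-m}.\]
Thus $\kappa_{x,h}$ is supported in $B(x,2mh)$ and has integral $\deg(x)$. By Cauchy--Schwarz, $\|\kappa_{x,h}\|_N^2\gtrsim h^{-m}$. On the other hand, summing the upper bound on $\Theta$ over dyadic intervals gives
\begin{equation}\label{eq:kappa}
\|\kappa_{x,h}\|_N^2\le\Theta(s)+C(sh)^{-3m}h^{-m},\qquad s\ge1.
\end{equation}
Choosing $h\in[A/s,2A/s]$ with $A$ a large constant proves \eqref{eq:Theta}.\qed

\subsection{Proof of Theorem \ref{thm:mse}(ii)}
We split the weights as in \cite{TGG}. Put $\beta:=n^{-1/m}+\ell^4/D$, $K(x):=K_n(x,x)$ and $W:=W_{\omega_n}$. Let $T(x,y):=\sum_{j\le n}\psi_j(x)\psi_j(y)$. We have $\sqrt{K(x)}=\|K_n(x,\cdot)\|_N$. By \eqref{eq:gram} and Lemma~\ref{lm:H}(ii), $\|T(x,\cdot)\|_N=(1+O(\delta+n^{-1/m}))\sqrt{W(x)}$. The triangle inequality and \eqref{eq:HS} therefore give $\|\sqrt K-\sqrt W\|_N^2\lesssim n\beta$. Since $K\asymp W\asymp n$, \eqref{eq:var} yields
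\begin{equation}\label{eq:weights}
\Var\mathcal S_n\Big(\frac fK-\frac fW\Big)\lesssim\frac{\|f\|_\infty^2}{n^2}\big\|\sqrt K-\sqrt W\big\|_N^2\lesssim\|f\|_\infty^2\frac\beta n.
\end{equation}
Next, $\Gamma_N(F)\lesssim\Lip(F)^2$ for every Lipschitz $F$, and $n/W$ is bounded in $C^1$. By \eqref{eq:count}, $\mathcal R(n)\lesssim n\beta$. So \eqref{eq:TGG} gives $\Var\mathcal S_n(f/W)\lesssim(\|f\|_\infty^2+\Lip(f)^2)\beta/n$. Adding the two bounds completes the proof.\qed

\begin{remark}\label{rem:torus}
The first term in Theorem~\ref{thm:mse}(ii) is attained. On the flat torus $\R^m/\mathbb Z^m$ with uniform density, the $\psi_j$ are Fourier modes and $W$ is constant. Let $f(y)=\cos(2\pi Ay_1)$ with $A$ a large fixed integer, and suppose that $n$ is large and $D\ge\ell^4n^{1/m}$. The shifts by $\pm Ae_1$ move $\gtrsim An^{1-1/m}$ of the first $n$ frequencies out of that set. By \eqref{eq:gram}, $\|[T,M_f]\|_{\rm HS}^2\gtrsim An^{1-1/m}$. Then \eqref{eq:var}, \eqref{eq:HS} and \eqref{eq:weights} give $\MSE_n(f)^{1/2}\ge(c\sqrt A-C)\,n^{-1/2-1/(2m)}$.
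\end{remark}

\section{Proofs from Subsection \ref{sub:floor}}\label{app:floor}
\subsection{A lower bound near the diagonal}
\begin{lemma}\label{lm:near}
There are $c,C>0$ such that, with high probability, $K_n(x,y)\gtrsim n$ whenever $C\le n\le c\eps^{-m}$ and $x,y\in\X$ satisfy $d(x,y)\le cn^{-1/m}$.
\end{lemma}
\begin{proof}
Let $s:=s_n$ and let $A$ be a large constant. We first show that the whole range of $P_n$ is close to $V_{As}$. Let $\varpi$ be the largest distance from a unit vector in that range to $V_{As}$. Let $u=a+v$ attain it, with $a\in V_{As}$ and $v\perp V_{As}$. By Lemma~\ref{lm:approx}, $E:=\En_N(v)^{1/2}\gtrsim As\varpi$. The same lemma gives $v=a'+v'$, where $a'\in V$, $\|a'\|\lesssim\varpi$ and $\|\Omega a'\|+\eps^{-1}\|v'\|_N\lesssim E$. Since $Ha\in V_{As}$, \eqref{eq:gram} and \eqref{eq:res} give
\[|\En_N(a,v)|=|\langle(L_N-H)a,a'+v'\rangle_N|\lesssim\|\Omega a\|(\delta E+\varpi)+\delta\|Ha\|\varpi\lesssim As(\delta+1/s)E.\]
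The vector $L_Nu$ lies in the range of $P_n$ and has norm at most $s^2$. So $\En_N(u,v)\le s^2\varpi^2\lesssim E^2/A^2$. As $E^2=\En_N(u,v)-\En_N(a,v)$, we conclude that $\varpi\lesssim\delta+1/s$.

Now let $u:=K_n(x,\cdot)/\sqrt{K_n(x,x)}$, and decompose it as $u=a+v$ in the same way. By Lemma~\ref{lm:H}(iii), $\|\nabla a\|_\infty\lesssim s\sqrt n$. Fix a small constant $\vartheta$. If $c$ is small, there is a multiple $h$ of $\eps$ with $h\asymp\vartheta/s$. For $y\in\X$, \eqref{eq:kappa} and \eqref{eq:Theta} give $\|\kappa_{y,h}\|_N\lesssim h^{-m/2}$, and hence $\|\kappa_{y,h}\|_{L^1}\lesssim1$. We evaluate $\langle\kappa_{y,h},u\rangle_N/\deg(y)$ in two ways, first by \eqref{eq:eig} and then from $u=a+v$:
\[u(y)+O(\vartheta^2\sqrt n)=a(y)+O(\vartheta\sqrt n)+O(\vartheta^{-m/2}\varpi\sqrt n).\]
For large $n$ and $N$, it follows that $|u(x)-u(y)|\lesssim\vartheta\sqrt n$ whenever $d(x,y)\le\vartheta/s$. Since $u(x)\asymp\sqrt n$, the lemma follows.
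\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}
Here $\X$ is the i.i.d.\ sample. Every quantity below is bounded by a fixed power of $N$. We take $r$ large, so the exceptional events contribute negligibly to expectations.

\paragraph{Reduction to oscillations of the diagonal.}
Let $s$ be a small constant multiple of $n^{1/m}$, and let $\chi(\lambda):=\chi_0(\lambda/s^2)$. Here $\chi_0$ is smooth, equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and has $\chi_0'<0$ on $(1,4)$. By \eqref{eq:count},
\[\bar K(x):=\sum_j\chi(\lambda_j)\phi_j(x)^2=\sum_{n'}\big(\chi(\lambda_{n'})-\chi(\lambda_{n'+1})\big)K_{n'}(x,x)\]
is a convex combination of diagonals with $c_0n\le n'\le n$. Also, the set $J:=\{j:s_j\le2s\}$ has $O(n)$ elements, and $\sum_j\lambda_j|\chi'(\lambda_j)|\gtrsim n$.

Fix a small constant $\vartheta$ and let $R:=1/(\vartheta^2s)$. We have $\eps\le R\le\vartheta$, since $n$ is large. Cover $\M$ by balls $B$ of radius $R$ with bounded overlap. Choose $\varphi_B\in C_c^\infty(B)$ with $\sum_B\varphi_B^2=1$ and $|\nabla^q\varphi_B|\lesssim R^{-q}$. Put $\osc_B(F)^2:=\min_{z\in\R}\int_B|F-z|^2\dd\mu_N$.

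Any two points of $B$ are joined by a chain of $O_\vartheta(1)$ balls of radius comparable to $cn^{-1/m}$, each of $\mu_N$-measure $\asymp1/n$. Averaging along these chains, and then using Lemma~\ref{lm:near} and \eqref{eq:var}, we get for each $n'$ occurring in $\bar K$
\[\sum_B\osc_B(F)^2\lesssim_\vartheta n\iint_{d(x,y)\le cn^{-1/m}}\big(F(x)-F(y)\big)^2\dd\mu_N\dd\mu_N\lesssim\frac1n\Var\mathcal S_{n'}(F).\]
Take $F=f/K$, where $K(x):=K_{n'}(x,x)\asymp n$. Since $|f|$ is bounded below,
\[|K(x)-K(y)|\lesssim_fn^2|F(x)-F(y)|+n\,d(x,y).\]
By convexity,
\[\sum_B\osc_B(\bar K)^2\lesssim_{f,\vartheta}n^3\max_{c_0n\le n'\le n}\MSE_{n'}(f)+n^{2-2/m}.\]
As $n\ge C_fN^{m/(m+2)}$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_B\osc_B(\bar K)^2\gtrsim_\vartheta n^3/N.
\end{equation}

\paragraph{Integration by parts.}
In normal coordinates $y_1,\dots,y_m$ on each $B$, consider the $2m$ vector fields
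\[Y:=(\vartheta s)^{-1}\varphi_B\sin(\vartheta sy_i+\theta_0)\,\partial_i,\qquad1\le i\le m,\quad\theta_0\in\{0,\pi/2\}.\]
Let $\zeta_Y:=\rho^{-1}\operatorname{div}(\rho Y)$, so that $\int\zeta_Y\dd\mu=0$. Up to errors $O(\vartheta)$, we have $\zeta_Y=\varphi_B\cos(\vartheta sy_i+\theta_0)$ and $\nabla Y=\zeta_Y\,\partial_i\otimes\mathrm dy_i$. Summing over all balls and fields,
\begin{equation}\label{eq:iso}
\sum_Y\zeta_Y\nabla Y=I+O(\vartheta),\qquad\text{while}\quad|\nabla\zeta_Y|+|\nabla^2Y|\lesssim\vartheta s.
\end{equation}
For a function $F$, let $F^\circ$ be $F$ minus its $\mu_N$-mean on $B$, extended by zero outside $B$. Define
\[Z_Y:=\int\zeta_Y^\circ\bar K\dd\mu_N=\tr\big(\chi(L_N)M_{\zeta_Y^\circ}\big).\]
Move all the data points along the flow of $Y$, and let a dot denote the derivative at time zero. No point enters or leaves $B$. Since $\eta(1)=0$, the weights are Lipschitz along the flow, and so is $Z_Y$. A change of variables in $\mu^{\otimes N}$ and the product rule give
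\[\E\dot Z_Y=-\E\Big[Z_Y\sum_{i=1}^N\zeta_Y(x_i)\Big],\qquad\dot Z_Y=\tr\big(\dot\chi_YM_{\zeta_Y^\circ}\big)+\int(Y\zeta_Y)^\circ\bar K\dd\mu_N,\]
where $\dot\chi_Y$ is the derivative of the matrix $\chi(L_N)$. Both $Z_Y$ and the last integral are $O(R^{m/2}\osc_B(\bar K))$. Also $\E(\sum_i\zeta_Y(x_i))^2\lesssim NR^m$, and $NR^m\ge1$. There are $O(R^{-m})$ fields, so Cauchy--Schwarz gives
\begin{equation}\label{eq:ibp}
|\E\,\mathcal T|^2\lesssim NR^m\,\E\sum_B\osc_B(\bar K)^2,\qquad\mathcal T:=\sum_Y\tr\big(\dot\chi_YM_{\zeta_Y^\circ}\big).
\end{equation}
Since $R^m\asymp_\vartheta1/n$, \eqref{eq:goal} will follow once we show that $\mathcal T\gtrsim n$ with high probability. In the rest of the proof, constants do not depend on $\vartheta$.

\paragraph{The derivative of the weights.}
Put $w'(x,y):=\eps^{-m}t|\eta'(t)|$, where $t=|x-y|/\eps$. Let $e$ be the unit tangent vector at $x$ pointing to $y$. Differentiating $|x-y|$, and using \eqref{eq:iso} and $\eps s\le1$, we find
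\begin{equation}\label{eq:wdot}
\dot w_Y=-\big(\langle\nabla_eY(x),e\rangle+O(\vartheta)\big)w',\qquad\sum_Y\zeta_Y(x)\,\dot w_Y(x,y)=-\big(1+O(\vartheta)\big)w'(x,y).
\end{equation}
Let $\En'$ be the graph energy with weights $w'$. We claim that $\En'\asymp\En_N$. The function $t|\eta'(t)|$ is bounded, and it is bounded below on some interval. So two data points within $c\eps$ of each other have a set of common neighbours of $\mu_N$-measure $\gtrsim\eps^m$, to which both are joined with $w'\gtrsim\eps^{-m}$. Hence $\En'$, like $\En_N$, dominates the energy with weights $\eps^{-m}\one_{d\le c\eps}$. By chaining, that energy dominates the one with weights $\eps^{-m}\one_{d\le2\eps}$. This last energy dominates both $\En'$ and $\En_N$, which proves the claim.

\paragraph{The response has a sign.}
Attach independent random signs to the fields. Let $\dot\chi,\dot w,\zeta,\zeta^\circ$ be the signed sums of $\dot\chi_Y,\dot w_Y,\zeta_Y,\zeta_Y^\circ$, and let $\dot\En$ be the bilinear form with weights $\dot w$. Then $\mathcal T$ is the average of $\tr(\dot\chi M_{\zeta^\circ})$ over the signs. By bounded overlap, $|\dot w|\lesssim w'$ and $\Lip(\zeta)\lesssim\vartheta s$. Bernstein's inequality for the empirical means of the $\zeta_Y$ gives $\|\zeta-\zeta^\circ\|_\infty\lesssim\delta$.

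Since $\En'\lesssim\En_N$, we can write $\dot\En(\phi_i,\phi_j)=s_is_jA_{ij}$ with $\|A\|\lesssim1$. The formula for the derivative of a matrix function gives
\[\tr(\dot\chi M_F)=\sum_{i,j}\chi[\lambda_i,\lambda_j]\,s_is_jA_{ij}F_{ij},\qquad F_{ij}:=\langle\phi_i,F\phi_j\rangle_N,\]
where $\chi[\cdot,\cdot]$ is the divided difference. Treating the cases $\max\{s_i,s_j\}\le4s$ and $\max\{s_i,s_j\}>4s$ separately, we have
\[|\chi[\lambda_i,\lambda_j]|\,s_is_j\lesssim1,\qquad\big|\chi[\lambda_i,\lambda_j]-\chi'(\lambda_j)\big|\,s_is_j\lesssim|s_i-s_j|/s.\]
Both left-hand sides vanish unless $i\in J$ or $j\in J$. Moreover, \eqref{eq:comm} with $F=\zeta$, $u=\phi_j$ and $v=\sum_{i:s_i\ne s_j}\frac{s_i-s_j}{s_i+s_j}\zeta_{ij}\phi_i$ gives
\[\sum_i(s_i-s_j)^2\zeta_{ij}^2\le4\|\Gamma_N(\zeta)\|_\infty\lesssim\vartheta^2s^2.\]
Apply Cauchy--Schwarz in each of the $O(n)$ rows and columns indexed by $J$. Replacing $\zeta^\circ$ by $\zeta$ then costs $O(\delta n)$, and replacing $\chi[\lambda_i,\lambda_j]$ by $\chi'(\lambda_j)$ costs $O(\vartheta n)$. Thus
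\[\tr(\dot\chi M_{\zeta^\circ})=\sum_j\chi'(\lambda_j)\,\dot\En(\phi_j,\zeta\phi_j)+O\big((\vartheta+\delta)n\big).\]
By the discrete product rule,
\[\dot\En(\phi_j,\zeta\phi_j)=\frac1{2\eps^2}\iint\zeta(x)\,\dot w(x,y)\big(\phi_j(x)-\phi_j(y)\big)^2\dd\mu_N\dd\mu_N+O(\vartheta s\,s_j).\]
We now average over the signs and use \eqref{eq:wdot} and $\chi'\le0$:
\[\mathcal T=\big(1+O(\vartheta)\big)\sum_j|\chi'(\lambda_j)|\,\En'(\phi_j)+O\big((\vartheta+\delta)n\big).\]
Since $\En'(\phi_j)\gtrsim\lambda_j$, the sum is $\gtrsim n$. Choosing $\vartheta$ small gives $\mathcal T\gtrsim n$. With \eqref{eq:ibp}, this proves \eqref{eq:goal} and the theorem.\qed

\end{document}
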